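# The Optimal Rate of Quantized Asynchronous Federated Learning on Every Schedule, for a Fixed Number of Convex Clients in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cloud-edge-terminal systems, clients upload quantized updates at irregular times and from stale models. For their method QuAsyncFL, Liu et al. state a bound of order $K^{-1/2}$ on squared gradient norms after $K$ uploads. We study the best rate attainable on each individual schedule of arrivals, delays and message lengths. In dimension $d$, let an epoch end once every client has delivered $d$ bits computed after the epoch began. For $N\ge2$ equally weighted clients with convex $\rho$-smooth losses, initial distance $R$ and $E$ epochs, the minimax root-mean-square gradient norm lies between $c\rho R/(N^5E^2)$ and $C\rho R/E^2$. The upper bound uses exact local gradients, shared randomness and a free downlink, and needs $E$ and $d$ to exceed polylogarithmic thresholds. The lower bound covers all algorithms and quantizers, with unlimited local training, when the total upload is at most $Ld$ bits and $d\ge CN^4L^3\log d$. In this regime, bandwidth supplied early cannot replace bandwidth that is missing later.**

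***Index Terms*—Asynchronous Federated Learning, Quantization, Communication Efficiency, Minimax Rate, Cloud-Edge-Terminal Collaboration**

## I. Introduction

Systems for the Artificial Intelligence of Things (AIoT) train models on data held by terminals and edge servers. Their uplinks are narrow, and their quality changes over time. Federated learning meets these two difficulties by quantizing the uploads and by accepting them asynchronously.

Liu et al. [1] combine both techniques in QuAsyncFL. Their main result, [1, Theorem 2], concerns convex smooth clients with bounded gradients. With $K=H_{\min}^4$ aggregations, where $H_{\min}$ is the least number of local steps, it bounds a normalized sum of squared gradient norms by a quantity of order $H_{\min}^{-2}=K^{-1/2}$.

Stronger results are known in neighbouring models. Accelerated compressed methods are nearly optimal among synchronous linear-span algorithms [2], [3]. Shadowheart SGD is optimal within a class of centralized methods, for a common nonconvex loss and fixed client speeds [4]. These results leave open the best rate when the clients hold different data and both staleness and message length vary arbitrarily. For instance, a client might use a period of high bandwidth to describe its loss, so that short messages suffice afterwards.

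We show that, in high dimension and for a fixed number of clients, one statistic of the schedule determines the rate. It is the number $E$ of successive periods in which every client delivers $d$ fresh bits. Our contributions are as follows.

- **An upper bound.** For convex smooth clients with exact gradients, we obtain $\mathbb E\|\nabla F\|^2=O(\rho^2R^2/E^4)$ once $E$ and $d$ pass polylogarithmic thresholds. The method needs no advance knowledge of the schedule and no global gradient bound. It is assembled from known tools.
- **A converse on each schedule.** This is the main result. For equal weights, no algorithm improves the gradient norm by more than a factor $O(N^5)$, provided the total upload is at most $Ld$ bits and $d\ge CN^4L^3\log d$. No span or oracle restriction is imposed.
- **A bound on progress that is local in time.** On our hard instance, little can be learned during any interval in which one client sends $O(d)$ bits, even if it sent far more before. Bounds on total bits or on the number of rounds do not imply this.

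Section II gives the model, and Section III the method and the theorems. Section IV evaluates the bounds on examples. Section V reviews related work, and Section VI concludes. The main proofs are in the appendices.

## II. System Model

Throughout, $c,C,C_0,C_1$ are positive absolute constants, $\log$ is the natural logarithm, and $P_S$ is the orthogonal projection onto $S$.

### A. Network Architecture

A cloud server without data serves $N\ge2$ clients, which may be terminals or edge servers. Only uplink bits are counted. All parties share a source of randomness. As in [1], the objective is

$$F(w)=\sum_{i=1}^Np_iF_i(w),\qquad w\in\mathbb R^d,\quad d\ge2,$$

where $p_i=D_i/D$ is the share of the data held by client $i$. Put $p=\max_ip_i$.

### B. Asynchronous Federated Learning

A *schedule* is a sequence $(i_t,b_t,s_t)_{t=1}^K$ that does not depend on the losses or the randomness. Upload $t$ comes from client $i_t$, has $b_t$ bits, and is computed from the server's state after upload $s_t$, where $0\le s_t<t$. Along the uploads of one client, $s_t$ is nondecreasing.

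An *algorithm* makes upload $t$ an arbitrary measurable function of $F_{i_t}$, uploads $1,\dots,s_t$ and the randomness. Its output $\hat w$ is a function of all uploads and the randomness. This covers QuAsyncFL, any quantizer that fits the message lengths, and any amount of local training.

*Definition 1:* Let $\mathcal G$ be a family of disjoint groups of clients, and let $b\ge1$. Set $\tau_0=0$. In epoch $e$, an upload $t$ is *fresh* if $s_t\ge\tau_{e-1}$. The epoch ends at the first index $\tau_e$ by which every group has delivered at least $b$ fresh bits. The number of completed epochs is $E_{\mathcal G}(b)$.

When the groups are the $N$ single clients, we write $E(b)$, and we put $E=E(d)$.

### C. Gradient Quantization

Our method uses a $b$-bit quantizer with $b\le d$ and a floor $\zeta>0$. It combines natural compression [5] of the norm with standard one-bit random projections.

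Round $\|v\|$ without bias to one of its two neighbours in $\{0,\zeta,2\zeta,4\zeta,\dots\}$, and call the result $\hat r$. Let $e_1,\dots,e_{b'}$ be fresh shared independent uniform unit vectors, where $b'=\lceil b/2\rceil$. With $\kappa$ the mean absolute value of one coordinate of $e_1$, set

$$Q(v)=\frac{\hat r}{b'\kappa}\sum_{j=1}^{b'}\operatorname{sgn}\langle e_j,v\rangle\,e_j .\tag{1}$$

The code consists of the $b'$ signs and the index of $\hat r$ in the remaining bits. Appendix B checks that this index fits.

## III. FreshQ Design

### A. FreshQ

The method, called FreshQ, performs one *round* in each $b$-bit epoch. The server publishes a point $y$ and shifts $h_i$. Client $i$ encodes $q_i=Q(\nabla F_i(y)-h_i)$, and its fresh uploads carry successive pieces of this code. All other bits are ignored. When the epoch ends, the server knows every $q_i$.

**Algorithm 1** FreshQ, with $\gamma=b/(8d)$

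**Stage**$(\psi,w_{\rm in})$, for a quadratic $\psi$ with Hessian $\mu I$:

1. Set $\theta=\min\{\gamma,\sqrt{\mu/\rho}/100\}$, $w=\tilde w=z=w_{\rm in}$ and $h_i=0$.
2. For $\lceil(2/\gamma)\log((V+3\rho R)/\zeta)\rceil$ rounds, take $y=w_{\rm in}$ and set $h_i\leftarrow h_i+\gamma q_i$.
3. For $\lceil21/\theta\rceil$ rounds, take $y=\theta z+\gamma\tilde w+(1-\theta-\gamma)w$ and set:
   - $z^+=\arg\min_v\{\langle\sum_ip_i(h_i+q_i),v\rangle+\psi(v)+\frac{\mu}{2\theta}\|v-z\|^2\}$;
   - $w^+=y+\theta(z^+-z)$ and $h_i^+=h_i+\gamma q_i$;
   - $\tilde w^+=w$ with probability $\gamma$, independently, and $\tilde w^+=\tilde w$ otherwise.
4. Return $w$.

**Run**$(J)$, with $\zeta=\gamma16^{-J}\rho R$ and $\mu_j=4^{-j}\rho$:

1. Starting from $w=w_0$, for $j=0,\dots,J$ set $w\leftarrow\mathrm{Stage}(\frac{\mu_j}2\|\cdot-w_0\|^2,w)$.
2. Put $v_0=w$ and $\psi_0=\frac{\mu_J}2\|\cdot-w_0\|^2$.
3. For $s=1,\dots,J$, set $\psi_s=\psi_{s-1}+\frac32\,4^{s-1}\mu_J\|\cdot-v_{s-1}\|^2$ and $v_s=\mathrm{Stage}(\psi_s,v_{s-1})$.
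4. Return $v_J$.

**Output:** execute Run(5), Run(6), …, and report the result of the last completed run.

### B. Quantization and Compression

*Lemma 1:* The quantizer satisfies $\mathbb EQ(v)=v$ and $\mathbb E\|Q(v)\|^2\le(\|v\|^2+\zeta^2)/\gamma$.

*Proof:* For $v\ne0$, symmetry gives $\mathbb E[\operatorname{sgn}\langle e_j,v\rangle e_j]=\kappa v/\|v\|$. Also $\kappa^2\ge2/(\pi d)$ and $\mathbb E\hat r^2\le\frac98\|v\|^2+\frac14\zeta^2$. By independence, $\mathbb E\|Q(v)\|^2\le(1+\pi d/b)\,\mathbb E\hat r^2$. ∎

We make two assumptions. The constants $\rho,R,V$ are known to the algorithm.

*Assumption 1:* Each $F_i$ is convex with $\rho$-Lipschitz gradient, and $F$ has a minimizer within distance $R$ of $w_0$.

*Assumption 2:* $\|\nabla F_i(w_0)\|\le V$ for every $i$, where $V\ge\rho R$.

*Lemma 2:* Let $\sqrt p\,d\le b\le d$ and $\phi=F+\psi-\min(F+\psi)$. If $\mathbb E\|w_{\rm in}-w_0\|^2\le9R^2$, the output $w$ of a stage satisfies

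$$\mathbb E\phi(w)\le\tfrac1{32}\mathbb E\phi(w_{\rm in})+\zeta^2/(\rho\theta).$$

*Proof:* See Appendix A. ∎

### C. Convergence Analysis

*Theorem 1:* Let Assumptions 1 and 2 hold, let $\sqrt p\,d\le b\le d$, and put $\Lambda=\log(2+E(b)+V/(\rho R))$. On every schedule with $E(b)\ge C(d/b)\Lambda^3$ and $b\ge C(\Lambda+\log d)$, FreshQ satisfies

$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{C\rho^2R^2}{E(b)^4}.$$

*Proof:* See Appendix B. ∎

The converse rests on a two-party problem. Let $x$ be uniform on the unit sphere of $\mathbb R^{2k}$, with $k\ge2$. Given $x$, Alice and Bob receive independent uniform $k$-dimensional subspaces $U_A,U_B$ containing $x$. Each input also includes an independent private random variable. The parties exchange bits in a fixed speaking order.

A subspace is *known* to a party at time $t$ if it is a function of that party's input, the first $t$ bits, and a public seed independent of $x$ and the inputs. Write $\operatorname{ov}(S)=\|P_Sx\|^2$. Fix an integer $m$ and a number $\eta$ with

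$$m\ge10\log k,\qquad\frac1m\le\eta\le\frac1{100},\qquad k\ge C_0m^3\log k,\tag{2}$$

and put $u=\eta k/6$.

*Lemma 3:* Suppose the protocol has at most $mk$ bits. Suppose also that after time $t_0$ one of the parties sends at most $nk$ bits, for an integer $1\le n\le m$. Then Bob knows at time $t_0$ a subspace $S$ of dimension at most $25m^2$ with the following property. For every subspace $S'$ of dimension at most $25m^2$ that he knows at the end,

$$\Pr\big[\min\{\operatorname{ov}(S'),\tfrac15\}>\operatorname{ov}(S)+C_1n\eta\big]\le e^{-2u/3}.$$

*Proof:* See Appendix C. ∎

The gain is proportional to $n$, although up to $mk$ bits may have been sent before $t_0$.

For a given schedule, let $\varepsilon^*$ be the infimum over algorithms of the supremum of $(\mathbb E\|\nabla F(\hat w)\|^2)^{1/2}$ over all losses satisfying Assumptions 1 and 2. The algorithm may be tailored to the schedule.

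*Theorem 2:* Let $\mathcal G$ consist of $g\ge2$ disjoint groups, each of total weight at least $p_*$. Suppose their members upload at most $Ld$ bits in all, where $L\ge1$ and $d\ge Cg^4L^3\log d$. Then

$$\varepsilon^*\ge\frac{c\,p_*\rho R}{g^4\,(E_{\mathcal G}(d)+1)^2}.$$

*Proof:* See Appendix D. ∎

Taking $b=d$ in Theorem 1 and single clients as the groups in Theorem 2 gives the characterization.

*Corollary 1:* Let $p_i=1/N$. Consider any schedule with at most $Ld$ bits in all, $d\ge CN^4L^3\log d$, and $E\ge C\log^3(2+E+V/(\rho R))$. Then

$$\frac{c\,\rho R}{N^5E^2}\le\varepsilon^*\le\frac{C\rho R}{E^2}.$$

## IV. Performance Evaluation

This evaluation is analytical, and we report no experiments. The examples use equal weights and assume the size conditions of the theorem being applied.

### A. Comparison with QuAsyncFL

An upload in [1] carries a sign for every coordinate, so it has at least $d$ bits. Suppose that staleness is at most $\tau$ and that every client appears among any $\tau$ consecutive uploads. Then $E\ge\lfloor K/(2\tau)\rfloor$. Theorem 1 gives a squared gradient norm $O(\rho^2R^2\tau^4/K^4)$, in place of the order $K^{-1/2}$. By Theorem 2, some condition on participation is necessary.

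### B. Communication Efficiency

*Bursts.* Let each of two clients upload one message of $Ld/3$ bits, with $L\ge6$. Let them then alternate $d$ one-bit messages each, without staleness. Both the traffic and the number of rounds are large, but $E=2$, so $\varepsilon^*=\Omega(\rho R)$. Sending the same traffic in alternating blocks of $d$ bits gives $\varepsilon^*=O(\rho R/L^2)$.

*Rotating outages.* Take three clients and three periods. In period $j$, client $j$ is silent while the other two alternate many blocks of $d$ bits. Any two groups complete many epochs, so Theorem 2 with $g=2$ gives only a weak bound. However, $E=2$, and the case $g=3$ gives $\varepsilon^*=\Omega(\rho R)$.

### C. Performance under Different Numbers of Clients

Consider synchronous rounds. If each client sends $d$ bits per round, Theorem 2 applied to two halves gives $\varepsilon^*=\Omega(\rho R/E^2)$, uniformly in $N$. If each sends $d/\sqrt N$ bits, Theorem 1 gives $\varepsilon^*=O(\rho R/(NE^2))$. The two sides of Corollary 1 must therefore differ by a factor of order at least $N$.

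## V. Related Work

**Asynchronous Federated Learning.** The aggregation rule of [1] comes from [6]. Sharper delay analyses and quantized variants appear in [7], [8]. Time complexities for nonconvex problems are studied with compression in [4], [9] and with heterogeneous data in [10]. Woodworth et al. [11] prove lower bounds for general dependency graphs, in an oracle model without bit limits. Measuring asynchronous progress in epochs is an established idea [12], to which Definition 1 adds a bit quota.

**Gradient Quantization.** A stage of FreshQ is a variant of accelerated DIANA [2], with the shifts of [13] and the parameter scaling of He et al. [3]. The two regularization phases follow [14], [15]. Lan et al. [16] used accumulated regularization to obtain gradient-norm rates without logarithmic loss.

**Communication Lower Bounds.** The bounds in [3], [4], and the multi-round bounds in [17], restrict how algorithms form their iterates. The bounds in [18]–[20] allow general protocols but concern total traffic.

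Our instance is closest to the null-vector problem of Dagan et al. [21], who treat one-way communication. We borrow their device of conditioning on one coordinate of the null vector. Tracking a planted direction follows Simchowitz [22]. Charging bits for nearly null vectors resembles the argument of Marsden et al. [23], and our greedy enlargements are in the spirit of density restoration [24]. We know of no earlier bound for unrestricted protocols that matches the attainable rate schedule by schedule.

TABLE I. Scope of the closest results

| Reference | Losses | Schedule | Lower bound covers |
|---|---|---|---|
| [1] | convex, different | asynchronous | none given |
| [3] | convex, different | synchronous | linear-span methods |
| [4] | nonconvex, common | fixed speeds | a class of centralized methods |
| [18]–[20] | convex, different | total bits only | general protocols |
| This work | convex, different | any, in high dimension | all algorithms, tight for fixed $N$ |

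## VI. Conclusion and Future Work

**Conclusion.** For a fixed number of equally weighted convex smooth clients in high dimension, and $E$ above a polylogarithmic threshold, the optimal squared gradient norm is of order $\rho^2R^2/E^4$. Staleness, quantization levels and arrival order affect this rate only through $E$.

**Limitations and Future Work.** We do not determine the dependence on $N$. The gap in Corollary 1 is $N^5$, and we show only that a gap of $N$ is necessary. For fixed $N$, the converse requires total traffic below about $d^{4/3}$ bits. Some cap is unavoidable, since a long enough message describes a whole loss, but we do not claim that ours is the best one. FreshQ uses exact local gradients and ignores stale bits, which may be wasteful on easy instances. Sampling noise and downlink costs are not treated.

## Appendix A: Proof of Lemma 2

By Lemma 1, for any vector $a$ fixed before a round,

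$$\mathbb E\|h_i+\gamma q_i-a\|^2\le(1-\gamma)\|h_i-a\|^2+\gamma\|\nabla F_i(y)-a\|^2+\gamma\zeta^2.\tag{3}$$

Let $H=\sum_ip_i\|h_i-\nabla F_i(\tilde w)\|^2$. Initially $\mathbb EH\le(V+3\rho R)^2$, so (3) gives $\mathbb EH\le2\zeta^2$ after step 2.

Now condition on the state before a round of step 3. Put $\Delta(v)=F(v)-F(y)-\langle\nabla F(y),v-y\rangle$. Convexity and smoothness give

$$\sum_ip_i\|\nabla F_i(v)-\nabla F_i(y)\|^2\le2\rho\Delta(v).$$

The error $\xi=\sum_ip_i(h_i+q_i)-\nabla F(y)$ has mean zero. Since the $q_i$ are independent and $p\le64\gamma^2$,

$$\mathbb E\|\xi\|^2\le64\gamma\,(2H+4\rho\Delta(\tilde w)+\zeta^2).\tag{4}$$

Young's inequality gives $\sum_ip_i\|h_i-\nabla F_i(w)\|^2\le\frac32H+12\rho(\Delta(w)+\Delta(\tilde w))$. Applying (3) for each of the two values of $\tilde w^+$, we get

$$\mathbb EH^+\le(1-\tfrac\gamma2)H+14\gamma\rho(\Delta(w)+\Delta(\tilde w))+\gamma\zeta^2.\tag{5}$$

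Let $w^\circ$ minimize $F+\psi$. The optimality of $z^+$ gives

$$\theta\big[\langle\nabla F(y)+\xi,z^+-w^\circ\rangle+\psi(z^+)-\psi(w^\circ)\big]\le\tfrac\mu2\big[\|z-w^\circ\|^2-\|z^+-z\|^2-(1+\theta)\|z^+-w^\circ\|^2\big].$$

Bound $F(w^+)$ by smoothness at $y$, and bound $\psi(w^+)$ by convexity, using $w^+=\theta z^++\gamma\tilde w+(1-\theta-\gamma)w$. Since $\theta^2\le\mu/(10^4\rho)$,

$$-\theta\langle\xi,z^+-z\rangle-\tfrac12(\mu-\rho\theta^2)\|z^+-z\|^2\le\|\xi\|^2/(10^4\rho).$$

Together with $\mathbb E\langle\xi,z-w^\circ\rangle=0$ and $\Delta(w^\circ)\ge0$, these estimates yield

$$\begin{aligned}\mathbb E\big[\phi(w^+)+\tfrac\mu2(1+\theta)\|z^+-w^\circ\|^2\big]\le{}&(1-\theta-\gamma)(\phi(w)-\Delta(w))+\gamma(\phi(\tilde w)-\Delta(\tilde w))\\&+\tfrac\mu2\|z-w^\circ\|^2+\frac{\mathbb E\|\xi\|^2}{10^4\rho}.\end{aligned}\tag{6}$$

Define

$$\Psi=\phi(w)+\Big(1+\frac{\theta}{2\gamma}\Big)\phi(\tilde w)+\frac\mu2(1+\theta)\|z-w^\circ\|^2+\frac{512H}{10^4\rho}.$$

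Combine (4)–(6) with $\mathbb E\phi(\tilde w^+)=(1-\gamma)\phi(\tilde w)+\gamma\phi(w)$. Equations (4) and (5) contribute at most $0.7424\gamma$ times each of $\Delta(w)$ and $\Delta(\tilde w)$, which the negative terms in (6) absorb. As $\theta\le\gamma\le1/8$,

$$\mathbb E\Psi^+\le(1-\theta/4)\Psi+\zeta^2/(100\rho).$$

At the start of step 3, $\mathbb E\Psi\le5\,\mathbb E\phi(w_{\rm in})+\zeta^2/\rho$. Iterating and using $5e^{-21/4}<1/32$ completes the proof.

## Appendix B: Proof of Theorem 1

Fix $J\ge5$. Every stage of Run$(J)$ has $\theta\ge\gamma2^{-J}/100$, so the additive term in Lemma 2 is at most $\frac1264^{-J}\rho R^2$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

*First phase.* We claim that stage $j$ ends with expected gap at most $\mu_jR^2$. Stage 0 starts with gap at most $\rho R^2/2$. The minimum value in stage $j-1$ is at most $\min F+\mu_{j-1}R^2/2$. So, by induction, stage $j$ starts with expected gap at most $\frac32\mu_{j-1}R^2=6\mu_jR^2$, and Lemma 2 gives the claim.

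Each regularized minimizer is within $R$ of $w_0$. Each output is therefore within $(1+\sqrt2)R$ of $w_0$ in $L^2$, as the next use of Lemma 2 requires.

*Second phase.* Let $v_s^*$ minimize $F+\psi_s$, which is $4^s\mu_J$-strongly convex. Passing from $\psi_{s-1}$ to $\psi_s$ does not increase the gap of $v_{s-1}$. By induction, the expected gap of $v_s$ is at most $16^{-s}\mu_JR^2$, and so

$$\|v_s-v_s^*\|_{L^2}\le\sqrt2\,8^{-s}R .$$

Proximal maps are firmly nonexpansive, so both $\|v_s^*-v_{s-1}^*\|$ and $\|v_s^*-v_{s-1}\|$ are at most $\|v_{s-1}-v_{s-1}^*\|$. It follows that $v_s$ and $v_s^*$ are within $3R$ of $w_0$ in $L^2$, which sustains the induction. It also follows that $\|v_J^*-v_{s-1}\|_{L^2}\le2\cdot8^{1-s}R$. Since $\nabla F(v_J^*)=-\nabla\psi_J(v_J^*)$,

$$\|\nabla F(v_J)\|_{L^2}\le\sqrt2\,8^{-J}\rho R+3\mu_JR+\sum_{s\ge1}6\cdot2^{1-s}\mu_JR\le16\cdot4^{-J}\rho R .$$

*Number of rounds.* Run$(J)$ takes a deterministic number of rounds, at least $2^J$. If $2^J\le E(b)$, the runs up to $J$ take $O(2^J+(d/b)\Lambda^3)$ rounds in all. Hence the last completed run has $cE(b)\le2^J\le E(b)$, which gives the stated rate.

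*Code length.* We always have $\|Q(v)\|\le2\sqrt d\,(2\|v\|+\zeta)$. Consider the largest of $1+V/(\rho R)$, the values $\|h_i\|/(\rho R)$, and the distances of all iterates so far from $w_0$, divided by $R$. It grows by a factor $O(\sqrt d\,4^J)$ per round. In every completed run, the index of $\hat r$ is therefore $O(E(b)(\Lambda+\log d))$. It needs $O(\Lambda+\log d)$ bits, so it fits. This completes the proof.

## Appendix C: Proof of Lemma 3

Put $r=200m^2$. By (2), $u\ge(C_0/1200)\,r\log k$. For large $C_0$, each factor $k^{O(r)}$ below is thus at most $e^{u/100}$. Lemmas 4 and 5 hold for all protocols with at most $2mk$ bits. Every statement also holds with the parties exchanged.

Let $\sigma$ and $\sigma_U$ be the uniform laws on the unit spheres of $\mathbb R^{2k}$ and $U$. Let $\nu$ be the law of one party's input, and $\nu_x$ its law given $x$. Given Alice's input alone, $x$ has law $\sigma_{U_A}$.

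The inputs that produce a prefix $\pi$ of the transcript form a rectangle $\mathcal A\times\mathcal B$. For a fixed length, these rectangles partition the inputs, so $\sum_\pi\nu(\mathcal A)\nu(\mathcal B)=1$. We ignore prefixes of probability zero. For the prefix at time $t$, define

$$\ell_A(x)=\frac{\nu_x(\mathcal A)}{\nu(\mathcal A)},\quad\ell_B(x)=\frac{\nu_x(\mathcal B)}{\nu(\mathcal B)},\quad\alpha_t=\big(1-\ell_A(x)^{-2/k}\big)_+,\quad\beta_t=\big(1-\ell_B(x)^{-2/k}\big)_+ .$$

The first two lemmas show that a party knows about as much as the other has revealed.

*Lemma 4:* If Alice knows $S$ at time $t$ and $\dim S\le r$, then $\operatorname{ov}(S)\le\beta_t+\eta$, except with probability $e^{-u}$.

*Proof:* Fix the seed. Projecting $S$ onto $U_A$ and enlarging it can only increase $\operatorname{ov}(S)$, so assume $S\subset U_A$ and $\dim S=r$. Under $\sigma_{U_A}$, the variable $Y=\operatorname{dist}(x,S)^2$ is Beta$(\frac{k-r}2,\frac r2)$. Hence

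$$\int Y^{-(k-r-1)/2}\,d\sigma_{U_A}=\frac{\Gamma(1/2)\,\Gamma(k/2)}{\Gamma(\frac{r+1}2)\,\Gamma(\frac{k-r}2)}\le k^r .$$

Summing over prefixes gives $\mathbb E[Y^{-(k-r-1)/2}/\ell_B(x)]\le k^r\le e^u$. By Markov's inequality, except with probability $e^{-u}$,

$$Y^{1-(r+1)/k}\ge\ell_B(x)^{-2/k}e^{-4u/k}\ge1-\beta_t-4u/k .$$

The left side is at most $Y+(r+1)/k\le Y+2u/k$. Finally, $\operatorname{ov}(S)=1-Y$ and $\eta=6u/k$. ∎

*Lemma 5:* There are nested subspaces $S_t\subset U_A$ of dimension at most $j=25m^2$, with $S_t$ known to Alice at time $t$, such that $\alpha_t\le\operatorname{ov}(S_t)+\eta$ for all $t$, except with probability $5mke^{-u}$.

*Proof:* Given $\pi$, the density of $x$ with respect to $\sigma$ is $\varphi_\pi(x)=\nu_x(\mathcal A)\nu_x(\mathcal B)/\Pr[\pi]$. Given also Alice's input, its density with respect to $\sigma_{U_A}$ is $f(x)=\nu_x(\mathcal B)/W$, where $W=\int\nu_x(\mathcal B)\,d\sigma_{U_A}$.

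Put $\omega=W\nu(\mathcal A)/\Pr[\pi]$, so that $f\ell_A=\varphi_\pi/\omega$. On $\mathcal A$, the number $W$ is the probability of $\pi$ given Alice's input. Therefore $\Pr[\omega<e^{-u}]\le e^{-u}$ at each time.

Call a unit vector $y$ *bad* for $S$ if $\ell_A(y)\operatorname{dist}(y,S)^k>e^{3u}$. Alice starts with $S=\{0\}$. At each time with $\omega\ge e^{-u}$, she repeats the following step while she has made fewer than $j$ draws in all and the bad set has $f$-probability above $e^{-u}$. She draws $y$ from $f$ conditioned on being bad, using the seed, and adds $y$ to $S$. The resulting subspace is $S_t$.

With respect to $\sigma_{U_A}$, each draw has density at most

$$e^{-u}\varphi_\pi(y)\operatorname{dist}(y,S)^k .$$

The product of the successive distances is the volume $\operatorname{vol}(y_1,\dots,y_j)$ of the parallelepiped spanned by the draws. We use the linear Blaschke–Petkantschin formula [25, Sec. 7.2] in polar coordinates. For $j\le k$, a uniform $k$-dimensional $U\subset\mathbb R^{2k}$ and any $\Theta\ge0$, it states that

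$$\mathbb E_U\int\Theta\cdot\operatorname{vol}^k\,d\sigma_U^{\otimes j}=c_{j,k}\int\Theta\,d\sigma^{\otimes j}.$$

Taking $\Theta=1$ shows that $c_{j,k}\le1$.

Now sum over the full transcripts and the times of the draws. Bound the probability of a transcript given Alice's input by 1, and take for $\Theta$ the product of the densities $\varphi_\pi$. The probability of making $j$ draws is at most

$$2^{2mk}(2mk+1)^je^{-uj}\le2^{2mk}e^{-uj/2}\le e^{-u},$$

because $uj/2\ge25mk/12$.

If fewer draws are made and $\omega\ge e^{-u}$, the bad set for $S_t$ has conditional probability at most $e^{-u}$. If $x$ is not bad, then $\ell_A(x)^{-2/k}\ge\operatorname{dist}(x,S_t)^2-\eta$. A union bound over $t$ finishes the proof. ∎

Write $x_t=P_{S_t}x$ and $o_t=\|x_t\|^2$. Apply Lemmas 4 and 5 to both parties. Except with probability $e^{-0.9u}$, for all $t$,

$$|\alpha_t-\beta_t|\le2\eta,\qquad|o_t-\alpha_t|\le3\eta,\qquad|o_t-\beta_t|\le3\eta,\qquad0\le o_{t+1}-o_t\le6\eta.\tag{7}$$

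The last bound holds because each bit leaves one of $\alpha_t,\beta_t$ unchanged.

*Lemma 6:* Let the protocol have at most $mk$ bits. If Bob knows $Z$ at time $t$ and $\dim Z\le r-2$, then except with probability $e^{-3u/4}$,

$$\operatorname{dist}(x_t,U_B)^2\le7\eta,\qquad\|P_Z(x-x_t)\|^2\le7\eta .$$

*Proof:* Let Alice fix an orthonormal basis of $S_t$, padded with zeros. For each $a\in(k^{-2}\mathbb Z)^{25m^2}$ with $\|a\|\le2$, define an auxiliary protocol. It runs the original one to time $t$. Alice then sends the vector with coefficients $a$ in her basis, rounded to $(k^{-2}\mathbb Z)^{2k}$. Call this vector $v$. The extra message has at most $10k\log k\le mk$ bits.

There are at most $k^{3r}$ such protocols, and in at least one of them $\|v-x_t\|\le1/k$. In each, Bob's side of the rectangle is unchanged, so by (7) the final value $\alpha'$ is at most $\beta_t+2\eta$. Bob then knows $Z'=Z+\operatorname{span}(v,P_{U_B}v)$. Lemma 4 and (7) give

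$$\operatorname{ov}(Z')\le\alpha'+\eta\le o_t+6\eta .$$

By a union bound, this holds for all $a$ at once, except with probability $e^{-3u/4}$.

Choose $a$ with $\|v-x_t\|\le1/k$. Every $z\in Z'$ then satisfies $\|x-z\|^2\ge\|x-v\|^2-6\eta-3/k$. Take $z=P_{U_B}v$, recalling that $x\in U_B$, and then take $z=v+P_Z(x-v)$. By Pythagoras, both $\operatorname{dist}(v,U_B)^2$ and $\|P_Z(x-v)\|^2$ are at most $6\eta+3/k$. Replacing $v$ by $x_t$ gives the claim, since $1/k\le\eta/100$. ∎

Call a unit vector *close* to a subspace if its squared distance from that subspace is at most $1/512$.

*Lemma 7:* Fix subspaces $X,Y\subset\mathbb R^{2k}$ with $\dim X\le m$ and $\dim Y\le k/16$. Let $U$ be uniform among the $k$-dimensional subspaces containing $X$. For $j>m$, the probability that $Y$ contains $2j$ orthonormal vectors close to $U$ is at most $2e^{-(j-m)k/8}$.

*Proof:* Write $U=X\oplus\ker G$, where $G:X^\perp\to\mathbb R^k$ is a standard Gaussian matrix. The event $\|G\|\le4\sqrt k$ has probability at least $1/2$. By rotation invariance it is independent of $U$, so we may impose it at the cost of a factor 2.

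On the span of the $2j$ vectors, the quadratic form $\operatorname{dist}(\cdot,U)^2$ has trace at most $j/256$. At least $j$ of its eigenvalues are therefore at most $1/256$. So $Y\cap X^\perp$ has a subspace of dimension $l=j-m$ on which $\|Gv\|\le\sqrt k\|v\|/4$.

Hence the sum of the $l$ smallest singular values of $G$ restricted to $Y\cap X^\perp$ is at most $l\sqrt k/4$. This sum is $\sqrt l$-Lipschitz in $G$ for the Frobenius norm. Its mean is at least $3l\sqrt k/4$, since the least singular value of a $k\times s$ Gaussian matrix has mean at least $\sqrt k-\sqrt s$ [26]. Gaussian concentration bounds the probability by $e^{-lk/8}$. ∎

*Proof of Lemma 3:* Suppose first that Bob is the party who sends at most $nk$ bits after $t_0$. We show that, outside a small event,

$$o_{t_0}\le\tfrac14\quad\Longrightarrow\quad o_{\rm end}\le o_{t_0}+200n(2^{17}+6)\eta.\tag{8}$$

The idea is to let Bob replay the interval against $m$ simulated copies of Alice. His earlier bits are then paid for once, while any progress is repeated $m$ times.

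*Step 1: replays.* Condition on the seed that defines Alice's subspaces $S_t$, and let $\pi$ be the prefix at time $t_0$. Given $\pi$ and Bob's input, $x$ has density $f=\ell_A/D$ with respect to $\sigma_{U_B}$, where $D=\int\ell_A\,d\sigma_{U_B}$. Given $x$ as well, Alice's input has law $\nu_x(\cdot\mid\mathcal A)$. On $\mathcal B$, the probability of $\pi$ given Bob's input is $\nu(\mathcal A)D$. Hence $\Pr[D<e^{-u}]\le e^{-u}$.

A *scenario* is a value $x'$ of $x$ together with an input for Alice. Let $Y$ be her final subspace when the protocol continues from $\pi$ with that input and Bob's actual one. Call the scenario *productive* for a subspace $Z$ if $f(x')\le e^k$ and $(Y+Z)\cap Z^\perp$ contains $100n$ orthonormal vectors close to $U_B$.

Bob starts with $Z=\{0\}$. While he has made fewer than $m$ draws and the productive scenarios have conditional probability above $e^{-u}$, he draws a scenario conditioned on being productive. He then adds its $100n$ vectors to $Z$. The final $Z$ is known to him at time $t_0$ and has dimension at most $100m^2$.

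*Step 2: Bob rarely makes $m$ draws.* Consider the reference law that draws $x'$ from $\sigma_{U_B}$ and then Alice's input from $\nu_{x'}(\cdot\mid\mathcal A)$, defined arbitrarily when $\nu_{x'}(\mathcal A)=0$. Each of Bob's draws has density at most $e^{u+k}\le e^{2k}$ with respect to it.

Fix $\pi$, let $U_B$ be uniform, and draw $m$ scenarios independently from the reference law. Given the scenarios, $U_B$ is uniform among the subspaces containing their $m$ points.

Each $Y$ is determined by its scenario, by $\pi$, and by at most $nk$ bits from Bob. The sum of the $m$ subspaces $Y$ is therefore one of at most $2^{nkm}$ subspaces determined by the scenarios and $\pi$. Each has dimension at most $25m^3\le k/16$.

After $m$ draws, this sum contains $Z$, and so contains $100nm$ orthonormal vectors close to $U_B$. Apply Lemma 7 and sum over $\pi$. The probability of $m$ draws is at most

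$$2^{mk}\cdot e^{2km}\cdot2^{nkm}\cdot2e^{-(50n-1)mk/8}\le e^{-u}.$$

Consequently, the true scenario is productive for the final $Z$ with probability at most $2e^{-u}$.

*Step 3: large progress is productive.* Assume (7), the bound $D\ge e^{-u}$, and the conclusion of Lemma 6 for $Z$ at every $t\ge t_0$. Suppose (8) fails. Then $\alpha_{t_0}\le1/2$, so $f(x)\le2^{k/2}e^u\le e^k$.

By (7), the time after $t_0$ contains $200n$ disjoint intervals in each of which $o_t$ grows by at least $2^{17}\eta$. The corresponding increments of $x_t$ lie in $Y$. Because the $S_t$ are nested, these increments are orthogonal and have squared norm at least $2^{17}\eta$.

By Lemma 6, each increment $v$ satisfies

$$\chi(v):=\operatorname{dist}(v,U_B)^2+\|P_Zv\|^2\le56\eta .$$

By the trace bound used in Lemma 7, their span has a subspace of dimension $100n$ on which $\chi(v)\le112\cdot2^{-17}\|v\|^2$. For nonzero $v$ in this subspace, the vector $v'=v-P_Zv$ is nonzero and

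$$\frac{\operatorname{dist}(v',U_B)^2}{\|v'\|^2}\le\frac{2\chi(v)}{\|v\|^2-\chi(v)}\le\frac{224}{2^{17}-112}<\frac1{512}.$$

The vectors $v'$ fill a subspace of $(Y+Z)\cap Z^\perp$ of dimension $100n$. So the true scenario is productive, and (8) follows from Step 2.

*Step 4: conclusion.* If Alice is the party who sends few bits, exchange the roles, so that $o_t$ refers to Bob's subspaces. Then (7) and (8) hold in the same form.

In both cases, let $S$ be Bob's subspace from Lemma 5 at time $t_0$. Lemmas 4 and 5 and (7) give

$$o_{t_0}\le\operatorname{ov}(S)+4\eta,\qquad\operatorname{ov}(S')\le o_{\rm end}+4\eta .$$

If $o_{t_0}>1/4$, then $\operatorname{ov}(S)\ge1/5$. Otherwise (8) gives the claim with $C_1=3\cdot10^7$. The exceptional events have total probability $O(mke^{-3u/4})\le e^{-2u/3}$. This completes the proof.

## Appendix D: Proof of Theorem 2

Take $w_0=0$, and set

$$k=\lfloor d/g\rfloor,\quad d'=gk,\quad M=3(E_{\mathcal G}(d)+1),\quad\eta=\frac1{400C_1gM},\quad m=\lceil\max\{2gL,\,1/\eta,\,10\log k\}\rceil .$$

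Since $E_{\mathcal G}(d)\le L/g$, we have $m=O(gL+\log d)$. The hypothesis on $d$ therefore implies (2). All losses will depend on the first $d'$ coordinates only, so we work in $\mathbb R^{d'}$.

*Step 1: the instance.* Put $\delta^2=u/(8d')=\eta/(48g)$ and $\lambda=(\delta^2/120)^2$. Let $x$ be a uniform unit vector. Given $x$, let $U_1,\dots,U_g$ be independent uniform subspaces of codimension $k$ containing $x$. Fix a unit vector $a$.

If group $l$ has weight $\bar p_l$, give each of its clients the loss

$$F_i(w)=\frac{\rho p_*}{4\bar p_l}\Big(\operatorname{dist}(w,U_l)^2+\frac\lambda g\Big\|w-\frac R{3\delta}a\Big\|^2\Big).$$

All other clients have zero loss. These losses are convex and $\rho$-smooth, and $\|\nabla F_i(0)\|\le\rho R$. Put $T=\sum_l(I-P_{U_l})$. Then $F$ is $(\rho p_*\lambda/2)$-strongly convex, with minimizer

$$w^*=\frac R{3\delta}\big(\langle a,x\rangle x+\xi\big),\qquad\xi=\lambda(T+\lambda I)^{-1}P_{x^\perp}a\in x^\perp .$$

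*Step 2: from epochs to intervals.* Fix the algorithm's randomness, and regard each group as one party writing on a common board. Uploads of the other clients are functions of earlier uploads and can be omitted.

Consider a completed epoch, and let $l$ be the group that makes its last upload. Move the stale uploads of group $l$ to the start of the epoch. This is legitimate because they depend only on earlier epochs. The epoch now splits into three intervals:

1. the stale uploads of group $l$;
2. all remaining uploads but the last, in which group $l$ sends fewer than $d$ bits;
3. the last upload.

Treat the final incomplete epoch in the same way, using a group that misses its quota and an empty third interval. We obtain $M$ intervals, in each of which some party sends at most $d\le2gk$ bits. The protocol has at most $mk$ bits in all.

*Step 3: from $g$ parties to two.* Fix an interval. Choose $l\ne1$ so that party 1 or party $l$ sends at most $2gk$ bits in it. Condition on the subspaces of the other $g-2$ parties. Let $X$ be their intersection, or the whole space if $g=2$. Almost surely $\dim X=2k$.

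By rotation invariance, $x$ is uniform on the sphere of $X$. Given $x$, the spaces $U_1\cap X$ and $U_l\cap X$ are independent uniform $k$-dimensional subspaces of $X$ containing $x$.

Rotations of $U_1\cap X$ fix $U_1$ and the conditioned subspaces. Hence $U_1$ is independent of $x$ given $U_1\cap X$, and can be generated from $U_1\cap X$ with private randomness. The same holds for $U_l$. Both parties can compute the bits of the other $g-2$.

This is the setting of Lemma 3, with party 1 as Alice, party $l$ as Bob, and $n=2g$. A subspace determined by $U_2,\dots,U_g$, the board and the seeds is known to Bob, whichever $l$ was chosen. Projecting it onto $X$ does not decrease its overlap with $x$.

Let $S^{(j)}$ be the subspace that Lemma 3 supplies at the start of interval $j$, and let $S^{(M+1)}=\operatorname{span}(\hat w)$. Lemma 4 at time zero gives $\operatorname{ov}(S^{(1)})\le\eta$. Apply Lemma 3 to the protocol stopped at the end of interval $j$, with $S'=P_XS^{(j+1)}$, for each $j$. Since $\eta+2C_1gM\eta\le1/100$,

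$$\Pr[\operatorname{ov}(\operatorname{span}\hat w)>1/100]\le(M+1)e^{-2u/3}.\tag{9}$$

This bound persists after averaging over the algorithm's randomness.

*Step 4: the minimizer is correlated with $x$.* Given $x$, represent $U_l\cap x^\perp$ as the kernel of a $k\times(d'-1)$ standard Gaussian matrix. Stack these matrices into a $d'\times(d'-1)$ matrix $G$. Except with probability $e^{-d'/2}$ we have $\|G\|\le3\sqrt{d'}$ [26], and then $T\succeq G^\top G/(9d')$ on $x^\perp$.

Append $j=\lceil d'\sqrt\lambda\rceil$ further Gaussian rows to obtain $G_+$. The inverse Wishart mean is $\mathbb E(G_+^\top G_+)^{-1}=I/j$. By eigenvalue interlacing,

$$\frac{\mathbb E\operatorname{tr}_{x^\perp}\lambda(T+\lambda I)^{-1}}{d'-1}\le\frac j{d'-1}+\frac{9d'\lambda}j+e^{-d'/2}\le12\sqrt\lambda ,$$

where we used that $d'\sqrt\lambda=u/960$ is large.

Rotation invariance in $x^\perp$ now gives $\mathbb E[\|\xi\|^2\mid x]\le12\sqrt\lambda=\delta^2/10$. So $\|\xi\|\le\delta$ with conditional probability at least $0.9$.

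On $[\delta,2\delta]$, the density of $\langle a,x\rangle$ is at least $\frac12(1-4\delta^2)^{d'/2}\ge\frac12e^{-u/2}$. Hence the event

$$\mathcal E=\{\delta\le\langle a,x\rangle\le2\delta,\ \|\xi\|\le\delta\}$$

has probability at least $0.45\,\delta e^{-u/2}$. On $\mathcal E$ we have $\|w^*\|\le R$, so Assumptions 1 and 2 hold.

*Step 5: conclusion.* Suppose an algorithm had worst-case error at most $\rho p_*\lambda R/24$. By Markov's inequality and strong convexity, on each instance in $\mathcal E$ it would achieve $\|\hat w-w^*\|\le R/6$ with probability at least $3/4$.

In that case $\langle\hat w,x\rangle\ge R/6$ and $\|\hat w\|\le7R/6$, so $\operatorname{ov}(\operatorname{span}\hat w)\ge1/49$. This would happen with probability at least $\delta e^{-u/2}/3$. That contradicts (9), because $\delta\ge1/(7m)$, $M+1\le m$ and $e^{u/6}>21m^2$. Therefore

$$\varepsilon^*\ge\frac{\rho p_*\lambda R}{24}\ge\frac{c\,p_*\rho R}{g^4(E_{\mathcal G}(d)+1)^2}.$$

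This completes the proof.

*Remark:* The bound also holds when the gradients of the $F_i$ must be bounded everywhere, as in [1]. Replace each $F_i$ by its infimal convolution with $3\rho R\|\cdot\|$. The result is convex, $\rho$-smooth and $3\rho R$-Lipschitz, and it equals $F_i$ on the ball of radius $2R$. By convexity along rays from $w^*$, the gradient bound in Step 5 still forces $\|\hat w-w^*\|\le R/6$.
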